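# Ranking Structure Recognition from a Sublinear Number of Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic Bradley-Terry model with ranking groups, $n$ items follow unknown score curves, and the groups split, merge or exchange members at unknown times. Existing guarantees locate these changes by first recovering every membership, and they use more than $n^{9/4}$ comparisons. We determine the minimax sample size and localization error for this problem, with no logarithmic gap, for abrupt changes and for changes at which all scores are continuous. For a fixed piecewise analytic structure, order $n^{1/2}$ comparisons suffice, and this order is necessary. The algorithm runs in nearly linear time and needs no candidate change points. We also determine the minimax error for the sizes and scores of the groups when their curves have full rank. These, and with them the ranking order, become recognizable at $n^{2/3}$ comparisons. Memberships require order $n$. For piecewise constant scores observed at Poisson times, our bounds improve by polynomial factors on two rates that were conjectured to be optimal.

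## 1 Introduction

Pairwise comparisons underlie rankings in sports, recommendation and preference learning, and the Bradley-Terry (BT) model (Bradley and Terry, 1952) is the standard way to turn them into scores. When many items have the same ability, it is natural to rank groups of items. Lu, Shi and Tian (2025) study such groups in a model whose scores vary continuously, so that a change of structure need not be a jump in any score. They ask three questions:

- When do the groups change?
- How are the groups ranked at a given time?
- Who belongs to which group?

Their method answers the last question first and derives the other answers from it. Its guarantees require $Mh\to\infty$ and $nMh^5\to0$, where $M$ is the number of comparisons per pair and $h$ is a bandwidth. This forces $M\gg n^{1/4}$, hence more than $n^{9/4}$ comparisons. The change points must also lie in a given candidate set. We show that the three questions have three different sample complexities, and that the first two can be answered when almost no item has ever been compared.

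Static grouping goes back to Masarotto and Varin (2012), and smooth scores without groups are treated by Bong et al. (2020) and Karlé and Tyagi (2023). The closest work on changes is Li, Wang and Rinaldo (2022), who assume piecewise constant scores and need more than $n\log n$ comparisons per phase. Rastogi et al. (2022) prove a lower bound of order $n^{1/2}$ for two-sample testing in the BT model, with an upper bound of order $n$. Diel, Le Corff and Lerasle (2020) and Jadbabaie, Makur and Shah (2020) estimate a static distribution of scores from at least order $n$ comparisons.

Related thresholds are known under Gaussian noise. Pilliat, Carpentier and Verzelen (2023) treat piecewise constant high-dimensional means. Jawad and Ravindra (2026) separate detection from assignment for a single two-way branching whose time, shape and trunk are known. In our problem the times, the curves and the number of groups are all unknown.

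Our contributions are as follows. Let $m$ be the number of comparisons per unit time, $V$ the time horizon and $\kappa$ the signal size, and put
$$S=m\kappa^2,\qquad S_k=\frac{S^k}{(S+n)^{k-1}}.$$

- **Minimax recognition of group changes.** The changes can be located if and only if $S\gtrsim\sqrt{n\log V}+\log V$. If groups separate like $|t-\eta|^\alpha$ near a change $\eta$, the minimax error is of order $(\log V/S_2)^{1/(2\alpha+1)}$ (Theorems 1 and 2).
- **Optimal rates for piecewise constant scores.** Li, Wang and Rinaldo (2022) conjectured that their signal condition and their localization rate are optimal. On the complete graph with Poisson arrivals, we improve these by factors of order at least $\sqrt n$ and $n$, with matching lower bounds (Corollary 1).
- **Minimax recognition of ranking groups.** The minimax squared error for the sizes and scores of the groups is of order $S_2^{-2s/(2s+1)}+S_3^{-1}$, where $s$ is the smoothness (Theorem 3). It vanishes exactly when $S\gg n^{2/3}$.
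- **Barriers for every structure.** The lower bounds $n^{1/2}$, $n^{2/3}$ and $n$ hold for every finite population of score curves (Proposition 1).

Several tools are borrowed. Learning a projection on one half of the data and locating a change on the other follows Wang and Samworth (2018). The exponent $1/(2\alpha+1)$ is familiar from univariate problems (Raimondo, 1998; Vogt and Dette, 2015). Whitening and diagonalizing moments follows Anandkumar et al. (2014), and small subgraphs serve as moments in Bickel, Chen and Levina (2011). The lower bounds compare noise with erasure, as in Samorodnitsky (2016) and Polyanskiy and Wu (2017, 2020).

**Notations.** On $\mathbb R^n$ we use $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|$ and distance $\operatorname{dist}$. We write $|\cdot|$ for the ordinary Euclidean norm and for the length of an interval. For a matrix $X$ with $n$ rows, $X^*v$ lists the inner products of $v$ with its columns. Constants $c,C>0$ may depend on the fixed parameters $p,L,\alpha,B,s$ introduced below. They do not depend on $n,m,\kappa$ or $V$.

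## 2 Ranking Structure Recognition

### 2.1 Dynamic Bradley-Terry Model

The items have positive measurable scores $\pi_i(t)$ on $[0,V]$, where $V$ is an integer. Comparisons arrive as a Poisson process of rate $m\ge1$. Each involves an independent uniform ordered pair $(i,i')\in[n]^2$. Its outcome is $y=1$ if the first item wins and $y=-1$ otherwise. Given the pairs and times, the outcomes are independent with means
$$A_{ii'}(t)=\frac{\pi_i(t)-\pi_{i'}(t)}{\pi_i(t)+\pi_{i'}(t)}.$$
Comparisons with $i=i'$ are fair coins, which the analyst can supply. A design with $M$ comparisons per pair and unit time corresponds to $m\asymp n^2M$.

Unknown points $0=\eta_0<\dots<\eta_{J+1}=V$ divide time into phases. The groups of a phase are the classes of items whose scores agree throughout it. Adjacent phases have different partitions into groups. Curves of different groups may cross.

Define the advantage of item $i$ over the field, and its average on an interval, by
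$$f_i(t)=\frac1n\sum_{i'}A_{ii'}(t)\in[-1,1],\qquad \bar f(I)=\frac1{|I|}\int_If(t)\,dt.$$
Let $H_j\subset\mathbb R^n$ be the span of the vectors $f(t)$ with $\eta_j<t<\eta_{j+1}$. At each time, $f_i(t)$ is the same strictly increasing function of $\pi_i(t)$ for all $i$. So $i$ and $i'$ share a group in phase $j$ exactly when $v_i=v_{i'}$ for all $v\in H_j$. Consequently
$$H_{j-1}\ne H_j\qquad(1\le j\le J).\tag{1}$$
A group change is thus a change of subspace, and this can be detected long before either subspace can be estimated.

A *cell* is an interval $[k-1,k]$ with $k$ an integer. We divide each cell $I$ into $p$ equal subcells, and let $X_I$ be the $n\times p$ matrix whose columns are the averages of $f$ over them.

### 2.2 Recognition of Group Changes

Assign each comparison at random to a pilot half or a test half. For $2\le k\le V-2$, *window* $k$ is $[k-2,k+2]$. Let $X_-$ and $X_+$ be the matrices of its first and last cells, and put $\mathbf X=[X_-,X_+]$.

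**Projection.** Divide the pilot half at random into $N=\lceil m/n\rceil$ batches. Fix a subcell. Let $\xi_{i\nu}$ be the outcome of the comparison in that subcell and batch $\nu$ whose first item is $i$, if there is exactly one such comparison. Otherwise let $\xi_{i\nu}=0$. Then
$$\lambda:=P(\xi_{i\nu}\ne0)=\lambda_0e^{-\lambda_0},\qquad\lambda_0=\frac{m}{2npN}.$$
The numbers $(N\lambda)^{-1}\sum_\nu\xi_{i\nu}$ are unbiased for the subcell averages, and form an estimate $\hat{\mathbf X}$ of $\mathbf X$. Take an orthonormal basis of the range of $\hat{\mathbf X}$. Let $\Pi v$ list the at most $2p$ inner products of $v$ with this basis.

**Tests.** A test has a level $w\in\{1,\frac12,\frac14,\dots\}$ and a positive integer tuning parameter $R_w$. Divide the test half at random into $R_w$ batches. For a basis vector $e$ and an interval $U$, estimate $\langle e,\bar f(U)\rangle$ by the median over batches of
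$$\frac{2R_w}{m|U|}\sum_{(i,i',t,y):\,t\in U}e_i\,y.\tag{2}$$
This gives estimates of $\Pi\bar f(U)$ and $\Pi X_-$. For a constant $L\ge1$, substitute them in
$$d(U)=\min_{|b|\le L}\big|\Pi\bar f(U)-\Pi X_-b\big|$$
to obtain $\hat d(U)$. The *forward test* of $U$ is positive if
$$\hat d(U)>3pLx_w,\qquad x_w=\sqrt{\frac{8pR_w}{mw}}.$$
The *backward test* uses $X_+$ in place of $X_-$.

**Algorithm 1 (Structure change localization).**

1. In each window $k$, run at level $1$ the forward test of $[k-1,k+2]$ and the backward test of $[k-2,k+1]$. Flag $k$ if either is positive.
2. From each maximal run of at least two consecutive flagged indices, select the second index.
3. For each selected $k$ whose forward test was positive, start from the interval $[k-1,k+1]$. For each level $w\ge1/m$ in decreasing order, write the current interval as $[\tau,\tau+2w]$ and use forward tests at level $w$:
   - if $[\tau,\tau+w]$ tests positive, keep $[\tau,\tau+w]$;
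   - otherwise, if $[\tau,\tau+3w/2]$ tests positive, keep $[\tau+w/2,\tau+3w/2]$;
   - otherwise keep $[\tau+w,\tau+2w]$.
4. For every other selected $k$, do the same with time reversed, using backward tests.
5. Return the midpoints $\hat\eta_1<\dots<\hat\eta_{\hat J}$ of the final intervals.

The pilot matrices are sparse when there are few comparisons. Each test takes one pass over a window and a least squares problem of fixed dimension. The running time is therefore nearly linear in the number of comparisons.

### 2.3 Recognition of Dynamic Ranking Groups

Now consider one cell inside a phase, shifted to $[0,1]$, and write $X=X_{[0,1]}$. It has an unknown number $B_0$ of groups $G_a$, with proportions $r_a=|G_a|/n$. We estimate $B_0$, the $r_a$, and the margins $A_{aa'}(t_0)$ between groups at $t_0=1/2$. The signs of these margins give the ranking order.

Let $x_a\in\mathbb R^p$ be the row of $X/\kappa$ shared by the items of $G_a$. Let $\psi_a$ list the monomials of degree at most $q$ in $x_a$, starting with $1$. For a unit vector $u\in\mathbb R^p$, put
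$$\Gamma=\sum_ar_a\psi_a\psi_a^\top,\qquad T(u)=\sum_ar_a(1+L\sqrt p+u^\top x_a)\psi_a\psi_a^\top,\qquad \mu=\frac1\kappa\sum_ar_af_a(t_0)\psi_a.$$
Every entry is an average over items, so it can be estimated without labels. Split the data at random into $2q+1$ parts and set
$$Z_i^{(l)}(\phi)=\frac{(2q+1)n}{m\kappa}\sum y\,\phi(t),$$
summing over the comparisons of part $l$ whose first item is $i$. For $k\le2q+1$,
$$\frac1n\sum_i\prod_{l=1}^kZ_i^{(l)}(\phi_l)\quad\text{is unbiased for}\quad\frac1n\sum_i\prod_{l=1}^k\frac1\kappa\int\phi_lf_i.\tag{3}$$
For a coordinate of $x_a$, take $\phi$ to be $p$ times the indicator of a subcell. For $f_a(t_0)$, take a bounded kernel on $[t_0-h,t_0+h]$ that reproduces polynomials of degree less than $s$. This defines $\hat\Gamma$, $\hat T(u)$ and $\hat\mu$. Equal monomials receive equal estimates, so the matrices are symmetric.

1. Let $\hat B_0$ count the eigenvalues of $\hat\Gamma$ above a small constant. Form $\hat\Gamma^{\pm1/2}$ from these eigenvalues only.
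2. Among the $u$ in a fixed fine net of the sphere, maximize the smallest gap between the top $\hat B_0$ eigenvalues of $\hat\Gamma^{-1/2}\hat T(u)\hat\Gamma^{-1/2}$. Let $\hat\omega_a$ be the corresponding unit eigenvectors.
3. Put $\hat r_a=(\hat\Gamma^{1/2}\hat\omega_a)_1^2$ and $\hat f_a=\kappa\,\hat\omega_a^\top\hat\Gamma^{-1/2}\hat\mu\,/(\hat\Gamma^{1/2}\hat\omega_a)_1$.
4. Choose $\hat A_{aa'}=\tanh(\hat\theta_a-\hat\theta_{a'})$ to minimize $\max_a|\sum_{a'}\hat r_{a'}\hat A_{aa'}-\hat f_a|$, subject to $|\hat A_{aa'}|\le\min(L\kappa,1-1/L)$.

If a step is undefined, the output is arbitrary.

## 3 Statistical Learning Theory

### 3.1 Minimax Localization of Group Changes

Fix $p\ge1$, $L\ge1$ and $\alpha\ge0$, and let $0<\kappa\le1$.

**Assumption A.1.** Every phase has length at least $5$.

**Assumption A.2.** Let $I$ be a cell inside phase $j$, and let $t$ be within distance $3$ of $I$. If $f(t)\in H_j$, in particular if $t$ lies in phase $j$, then $f(t)=X_Ib$ for some $b$ with $|b|\le L$.

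**Assumption A.3.** At each change point $\eta$, with spans $H_-$ before and $H_+$ after it, the following hold.

1. $\int_{\eta-1}^{\eta+1}\langle v,f(t)\rangle^2dt\ge\kappa^2\|v\|^2$ for all $v\in H_-+H_+$.
2. Unless $H_+\subset H_-$, we have $\operatorname{dist}(\bar f([\eta,\eta+u]),H_-)\ge\kappa\min(u,1)^\alpha$ for $0<u\le3$.
3. Unless $H_-\subset H_+$, we have $\operatorname{dist}(\bar f([\eta-u,\eta]),H_+)\ge\kappa\min(u,1)^\alpha$ for $0<u\le3$.

Assumption A.1 fixes the unit of time. Assumption A.2 says that no new direction of variation appears in the middle of a phase. The coefficients $b$ are unknown and may depend on $t$ arbitrarily. Appendix B.1 shows that some such assumption is necessary. Assumption A.3 measures the size of a change. Jumps have $\alpha=0$, and groups that drift apart at constant speed have $\alpha=1$. No bound is placed on the number of groups, their sizes or the range of the scores.

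**Remark 1.** Every fixed piecewise analytic structure satisfies these assumptions with constants independent of $n$. Take finitely many score trajectories, each positive and analytic on every closed phase and followed by a fixed proportion of the items. Then $f$ lives in a fixed finite-dimensional space.

The squared distances in A.3 are analytic in $u$ and not identically zero, so they vanish to finite order. This gives A.1 and parts 2 and 3 of A.3 for some $\alpha$, once the time unit is short enough. A function $\langle v,f\rangle$ that vanishes on an interval vanishes on the whole phase. This gives part 1. It also shows that the columns of $X_I$ span $H_j$ for large $p$, which gives A.2.

Write $\operatorname{err}=\max_j|\hat\eta_j-\eta_j|$ if $\hat J=J$, and $\operatorname{err}=\infty$ otherwise. The empty maximum is zero.

**Theorem 1.** *Let Assumptions A.1–A.3 hold. There are constants $c_*,c,C$, depending only on $p,L,\alpha$, such that Algorithm 1 has the following properties.*

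*(a) With $R_w=\max\{1,\lfloor c_*S_2w^{2\alpha+1}\rfloor\}$, for every $0<\varepsilon\le1$,*
$$P(\operatorname{err}>\varepsilon)\le CV\exp(-cS_2\varepsilon^{2\alpha+1}).$$

*(b) Let $0<\delta<1$ and $R_w=\lceil8\log\{V(1+\log_2w^{-1})^2/\delta\}\rceil$, which involves neither $\kappa$ nor $\alpha$. If $S_2\ge C\log(V/\delta)$, then with probability at least $1-C\delta$,*
$$\operatorname{err}\le C\Big(\frac{\log(V/\delta)+\log\log S_2}{S_2}\Big)^{1/(2\alpha+1)}.$$

**Theorem 2.** *Let $n\ge2$, $V\ge40$, $L\ge\alpha+1$ and $\kappa\le1/(6\alpha+6)$. For every estimator there is a model satisfying Assumptions A.1–A.3 under which*
$$P\Big(\operatorname{err}\ge c\min\Big\{1,\Big(\frac{\log V}{S_2}\Big)^{1/(2\alpha+1)}\Big\}\Big)\ge\frac14.$$
*If $S_2\le c\log V$, there is also such a model under which $P(\operatorname{err}>1)\ge1/4$.*

The condition $S_2\gtrsim\log V$ is equivalent to $m\kappa^2\gtrsim\sqrt{n\log V}+\log V$. Above this threshold the minimax error is of order
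$$\left\{\Big(\frac1{m\kappa^2}+\frac{n}{m^2\kappa^4}\Big)\log V\right\}^{1/(2\alpha+1)}.$$

**Remark 2.** The first term remains in the lower bound even if the memberships are revealed. The second is the price of not knowing them. For fixed $\kappa$, one comparison per item and unit time already makes this price a constant factor.

**Corollary 1.** *Suppose instead that the scores are constant on phases of length at least $5$, with no assumption about groups, and that $\|f(\eta+)-f(\eta-)\|\ge\kappa$ at every change. Run Algorithm 1 with $p=L=1$ and with $b$ fixed at $1$. Then Theorems 1 and 2 hold for this class with $\alpha=0$.*

**Remark 3.** Li, Wang and Rinaldo (2022) consider centered, bounded log-scores with Euclidean jumps of size at least $\varkappa$. They have $T$ comparisons in total and at least $\Delta$ in each phase. This corresponds to $m\asymp\Delta$, $V\asymp T/\Delta$ and $\kappa\asymp\varkappa/\sqrt n$ (Appendix A.3). On the complete graph the results compare as follows, with errors counted in comparisons.

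| | Li, Wang and Rinaldo | Corollary 1 (minimax) |
|---|---|---|
| Required $\Delta\varkappa^2$ | $\gg Jn^2\log(Tn)$ | $n^{3/2}\sqrt{\log V}+n\log V$ |
| Localization error | $\dfrac{n^2}{\varkappa^2}\log(Tn)$ | $\Big(\dfrac n{\varkappa^2}+\dfrac{n^3}{\Delta\varkappa^4}\Big)\log V$ |

They observe one comparison at each integer time, whereas our comparisons arrive at Poisson times.

### 3.2 Minimax Estimation of Ranking Groups

We return to the setting of Section 2.3, and fix $B\ge2$ and $s>0$.

**Assumption B.1.** There are at most $B$ groups, and $r_a\ge1/L$. Each $A_{aa'}/\kappa$ has Hölder norm of order $s$ at most $L$, and $|A_{aa'}|\le\min(L\kappa,1-1/L)$.

**Assumption B.2.** We have $|X^*v|\ge\kappa\|v\|/L$ for every mean-zero $v$ that is constant on groups.

Assumption B.2 says that the group curves obey no linear relation other than $\sum_ar_af_a=0$. This is the generic situation for scores that vary in time.

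Define the loss $\mathcal L=1$ if $\hat B_0\ne B_0$. Otherwise, under the best relabeling of the groups, let
$$\mathcal L=\min\Big\{1,\ \max_a|\hat r_a-r_a|+\kappa^{-1}\max_{a,a'}|\hat A_{aa'}-A_{aa'}(t_0)|\Big\}.$$

**Theorem 3.** *(a) Let $\kappa\le1/4$, and let $n$ and $L$ exceed suitable constants. Over the models satisfying Assumptions B.1 and B.2,*
$$\inf\,\sup\,E\mathcal L^2\asymp\min\big\{1,\ S_2^{-2s/(2s+1)}+S_3^{-1}\big\}.$$
*The estimator of Section 2.3 with $q=1$ attains this rate.*

*(b) If B.2 is weakened to $|x_a-x_{a'}|\ge1/L$ for $a\ne a'$, the estimator with $q=B-1$ satisfies*
$$E\mathcal L^2\le C\big(S_B^{-2s/(2s+1)}+S_{2B-1}^{-1}\big).$$

**Remark 4.** When $S\gtrsim n$, every $S_k$ is of order $S$. Both parts then give the usual nonparametric rate for the pooled sample. Lu, Shi and Tian (2025) obtain pooled accuracy by refitting after exact recovery of the groups. For fixed $\kappa$, Theorem 3 obtains it from a bounded number of comparisons per item.

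### 3.3 Barriers for Every Structure

**Proposition 1.** *Let $V$ be bounded. Draw the score trajectories of the items independently from any finitely supported law for which $|A_{ii'}|\le\min(L\kappa,1-1/L)$. As $n\to\infty$, the following hold in total variation.*

1. *If $S=o(n^{1/2})$, the data are indistinguishable from data whose outcomes are fair coins.*
2. *If $S=o(n^{2/3})$, they are indistinguishable from data generated by the reversed scores $1/\pi_i$.*
3. *If $S=o(n)$, they are asymptotically independent of the trajectory of any given item.*

For example, suppose that one third of the items separate from the rest and that $n^{1/2}\ll S\ll n^{2/3}$. The time of the split can be estimated consistently, yet no method can tell whether the smaller group became stronger or weaker.

The third barrier is also of the right order. In the setting of Theorem 3, once $S\gg n$, assigning each item to the nearest estimated $x_a$ misclassifies a vanishing fraction of the items, by Chebyshev's inequality.

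## 4 Conclusion

The times of group changes, the ranking of the groups and the memberships become recognizable at $m\kappa^2\asymp n^{1/2}$, $n^{2/3}$ and $n$. A method that begins with the memberships therefore needs polynomially more data than the first two tasks require.

Our results assume uniformly chosen pairs and exact ties within groups, whereas Lu, Shi and Tian (2025) allow a vanishing spread. Theorem 3 also assumes that all gaps have a common order. Sharp constants, general comparison graphs and the exact threshold without Assumption B.2 remain open.

## Appendix A. Technical proofs

### A.1 Proof of Theorem 1

Put $\rho^2=S/(S+n)$, so that $S_2=m\kappa^2\rho^2$. The pilot subspace may be almost orthogonal to the signal. The next lemma, proved in Appendix A.6, shows that it still retains a fraction of order $\rho$ of every relevant direction.

**Lemma 1.** *Fix a window and a subspace $W\subset\mathbb R^n$. Suppose that every $v\in W$ equals $\mathbf X\beta$ for some $\beta$ with $|\beta|\le2L\|v\|/\kappa$. Then, with probability at least $1-Ce^{-cS}$,*
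$$|\Pi v|\ge c_0\rho\|v\|\quad\text{for all }v\in W.\tag{4}$$

**Step 1: the embedding.** Let $\eta$ be a change point and $k\in\{\lfloor\eta\rfloor,\lfloor\eta\rfloor+1\}$. Then $\eta\in[k-1,k+1]$, and the end cells of window $k$ lie in the two phases adjacent to $\eta$.

Put $W=H_-+H_+$. By A.3, the operator $\Sigma v=\int_{\eta-1}^{\eta+1}\langle v,f\rangle f\,dt$ is at least $\kappa^2$ on $W$. For $v\in W$, let $\phi(t)=\langle\Sigma^{-1}v,f(t)\rangle$. Then
$$v=\int_{\eta-1}^{\eta+1}\phi f\,dt,\qquad\int_{\eta-1}^{\eta+1}\phi^2dt=\langle\Sigma^{-1}v,v\rangle\le\frac{\|v\|^2}{\kappa^2}.$$
By A.2, each $f(t)$ in this integral is $X_-b$ or $X_+b$ with $|b|\le L$. Hence $v=\mathbf X\beta$ with $|\beta|\le L\int|\phi|\le2L\|v\|/\kappa$. By Lemma 1, (4) holds for all these windows outside an event of probability $CVe^{-cS}$. From now on, condition on such a pilot half.

**Step 2: the noiseless statistic.** Let $U=[t_1,t_2]\subset[k-1,k+2]$. We claim two properties.

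(P1) In any window, if the first cell lies in phase $j$ and $f(t)\in H_j$ for almost all $t\in U$, then $d(U)=0$.

(P2) In a window from Step 1, if $H_+\not\subset H_-$, $t_1\le\eta\le t_2-w/2$ and $|U|\le3w$, then $d(U)\ge c_0\rho\kappa(w/2)^\alpha/6$.

For (P1), A.2 places these $f(t)$ in the compact convex set $\{X_-b:|b|\le L\}$. This set then contains their average.

For (P2), every vector $\bar f(U)-X_-b$ lies in $W$. Its norm is at least
$$\operatorname{dist}(\bar f(U),H_-)=\frac{t_2-\eta}{|U|}\operatorname{dist}(\bar f([\eta,t_2]),H_-)\ge\frac\kappa6\Big(\frac w2\Big)^\alpha.$$
Now apply (4). The backward statements follow by time reversal.

**Step 3: accuracy of one test.** The batches are independent Poisson processes. By Campbell's formula, (2) has mean $\langle e,\bar f(U)\rangle$ and variance $2R_w/(m|U|)$. All intervals used at level $w$ have length at least $w/p$, so this variance is at most $x_w^2/4$. By the inequalities of Chebyshev and Hoeffding, the median errs by more than $x_w$ with probability at most $e^{-R_w/8}$.

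Call a test *accurate* if none of its medians errs by more than $x_w$. This fails with probability at most $Ce^{-R_w/8}$. An accurate test satisfies
$$|\hat d(U)-d(U)|\le\sqrt{2p}\,x_w+\sqrt2\,pLx_w<3pLx_w.$$
It is therefore negative in case (P1). It is positive in case (P2) if $c_0\rho\kappa(w/2)^\alpha/6\ge6pLx_w$. For a small enough $c_*\le1$, this inequality follows from
$$R_w\le c_*S_2w^{2\alpha+1}.\tag{5}$$

**Step 4: correctness.** Let $w_*$ be a level such that (5) holds for all levels $w\ge w_*$. Then $w_*\ge1/S_2\ge1/m$, so the algorithm reaches this level.

Suppose that all tests in line 1 are accurate. Suppose also that, for each change $\eta$ and each of its two windows from Step 1, the tests attached to intervals $[\tau,\tau+2w]\ni\eta$ with $\tau\in w\mathbb Z$ and $w\ge w_*$ are accurate. There are at most three such intervals per level.

If $(k-2,k+2)$ contains no change, then $k$ is not flagged, by (P1). Let $k_0=\lfloor\eta\rfloor$. In windows $k_0$ and $k_0+1$, (P1) and (P2) show that the forward test is positive exactly when $H_+\not\subset H_-$. Likewise the backward test is positive exactly when $H_-\not\subset H_+$. By (1), both windows are flagged.

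The flags near $\eta$ thus form a run that contains $\{k_0,k_0+1\}$ and lies in $\{k_0-1,\dots,k_0+2\}$. By A.1, runs from different changes do not touch. The second index of the run is $k_0$ or $k_0+1$. So $\hat J=J$, and each starting interval contains its change point.

Consider a forward search, for which $H_+\not\subset H_-$, and suppose that $\eta\in[\tau,\tau+2w]$. A positive test of $[\tau,t_2]$ implies $\eta<t_2$, by (P1). A negative test implies $\eta>t_2-w/2$, by (P2). In all three cases of line 3, the interval kept therefore contains $\eta$. It has length $w$ and left endpoint in $(w/2)\mathbb Z$. Backward searches are symmetric. By induction and a union bound,
$$P(\operatorname{err}>w_*)\le CV\Big(e^{-cS}+\sum_{w\ge w_*}e^{-R_w/8}\Big).\tag{6}$$

**Step 5: the two tunings.** For (a), take the level $w_*\in(\varepsilon/2,\varepsilon]$. If $c_*S_2w_*^{2\alpha+1}<1$, the claim is trivial for large $C$. Otherwise (5) holds for $w\ge w_*$, and the sum in (6) is at most a constant times its term at $w_*$. Since $S\ge S_2$, part (a) follows.

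For (b), put $\Lambda=\log(V/\delta)+\log\log S_2$. Let $w_*$ be the smallest level that is at least $(C_1\Lambda/S_2)^{1/(2\alpha+1)}$. It exists by the hypothesis on $S_2$. For $w\ge w_*\ge1/S_2$ we have $R_w\le C\Lambda$, so (5) holds when $C_1$ is large. Finally, $\sum_we^{-R_w/8}\le2\delta/V$ and $Ve^{-cS}\le\delta$. ∎

### A.2 Proof of Theorem 2

We use the following lemma, proved in Appendix A.7. Consider a time interval of bounded length, and give the items random types $z_i$ in a finite set. Let $P$ and $P'$ be the laws of the data when the outcome means are antisymmetric functions $A(z_i,z_{i'},t)$ and $A'(z_i,z_{i'},t)$ of the types. Suppose that both are bounded by $\min(K\kappa,1-1/K)$ for a constant $K\ge1$. Put
$$D^2=\kappa^{-2}\int\max_{z,z'}|A(z,z',t)-A'(z,z',t)|^2dt.$$

**Lemma 2.** *The following hold with $C$ depending only on $K$ and the length of the interval.*

*(a) If $(z_i)$ is exchangeable and has the same law under $P$ and $P'$, then $\mathrm{KL}(P\|P')\le CS_2D^2$.*

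*(b) Let the types be independent, with law $\nu$ under $P$ and $\nu'$ under $P'$. If $E\,A(z_1,z_2,t)A(z_1,z_3,t')$ equals its counterpart under $P'$ for all $t,t'$, then*
$$\mathrm{KL}(P\|P')\le C(S_3+n^{-2})\{D^2+\mathrm{KL}(\nu\|\nu')\}.$$

Divide time into $Q=\lfloor V/20\rfloor\ge2$ blocks of length $20$, and tie all items during any remaining time. Independently in each block, give type $1$ to a uniform set of $\lfloor n/2\rfloor$ items and type $0$ to the others.

Put $K=3(\alpha+1)$. For $0\le\varepsilon\le1/4$ and local time $t\in[0,20]$, define
$$g_\varepsilon(t)=K\min\{t-5,\ 2(t-5-\varepsilon),\ 1,\ 15-t\}^\alpha\quad\text{on }(5+\varepsilon,15),$$
and $g_\varepsilon(t)=0$ elsewhere. Give the two types the scores $1\pm\kappa g_\varepsilon(t)$. Then
$$A_{ii'}=\kappa g_\varepsilon(z_i-z_{i'}),\qquad f=\kappa g_\varepsilon(z-\bar z),\qquad\|z-\bar z\|^2\ge\frac29,$$
where $\bar z$ is the mean type.

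The changes occur at $5+\varepsilon$ and $15$, so A.1 holds. At distance $u\le3$ inside the split phase, $g_\varepsilon\ge K\min(u,1)^\alpha$. Integrating gives A.3, because the tied phases have span $\{0\}$. Each cell inside the split phase has average $g_\varepsilon$ at least $K/(\alpha+1)$, while $g_\varepsilon\le K$. This gives A.2 with $L=\alpha+1$.

Let $P_0$ use $g_0$ in every block, and let $P_l$ use $g_\varepsilon$ in block $l$ instead. The two curves differ only on $[5,5+2\varepsilon]$, and by at most $K(2\varepsilon)^\alpha$. Since the blocks are independent, Lemma 2(a) gives
$$\mathrm{KL}(P_l\|P_0)\le CS_2\varepsilon^{2\alpha+1}.$$
For $\varepsilon=c\min\{1,(\log V/S_2)^{1/(2\alpha+1)}\}$, this is at most $(\log Q)/20$. Under this bound, every test among $P_0,\dots,P_Q$ errs with probability at least $1/4$ under one of them (Tsybakov, 2009, Theorem 2.5). The change point vectors of these hypotheses are deterministic and pairwise $\varepsilon$ apart. So under some $P_l$, and hence for some realization of the types, $\operatorname{err}\ge\varepsilon/2$ with probability at least $1/4$.

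For the last claim, let $P_0$ tie all items at all times. Let $P_l$ use $g_0$ in block $l$ and ties elsewhere. Now $\mathrm{KL}(P_l\|P_0)\le CS_2$, and an estimate with $\operatorname{err}\le1$ identifies the hypothesis. The same testing bound applies. ∎

### A.3 Proof of Corollary 1

Write $f_\pm$ for the values of $f$ on the two sides of $\eta$. In Step 1 of Appendix A.1, take $W=\operatorname{span}(f_+-f_-)$. Since $\mathbf X=[f_-,f_+]$, Lemma 1 applies. We have $d(U)=0$ when $U$ lies in the phase of the first cell. For $t_1\le\eta\le t_2$,
$$\bar f(U)-X_-=\frac{t_2-\eta}{|U|}(f_+-f_-),$$
which gives the bound in (P2) with $\alpha=0$ at every change. Steps 3–5 are unchanged, and every search runs forward. The models in Appendix A.2 with $\alpha=0$ are piecewise constant, so the lower bound also applies.

For Remark 3, let $\Delta\theta$ be the jump of the centered, bounded log-scores. Let $\Delta f$ and $\Delta A$ be the corresponding jumps of $f$ and $A$. The derivative of $\tanh$ is bounded below on bounded sets, so antisymmetry gives
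$$\langle\Delta\theta,\Delta f\rangle=\frac1{2n^2}\sum_{i,i'}(\Delta\theta_i-\Delta\theta_{i'})\Delta A_{ii'}\ge c\|\Delta\theta\|^2.$$
Together with the Lipschitz property of $\tanh$, this shows that $\|\Delta f\|\asymp\|\Delta\theta\|=|\Delta\theta|/\sqrt n$. ∎

### A.4 Proof of Theorem 3

**Moments.** We may assume $S_{q+1}\ge1$, since $\mathcal L\le1$. Take $h=\frac12S_{q+1}^{-1/(2s+1)}$.

The variables $Z_i^{(l)}(\phi_l)$ are independent over $i$ and $l$. They have bounded means $m_l$ and variances $\sigma_l^2=(2q+1)nS^{-1}\int\phi_l^2$. The variance of their product is $\prod_l(m_l^2+\sigma_l^2)-\prod_lm_l^2$. Hence (3) has variance at most
$$\frac Cn\cdot\frac nS\Big(1+\frac nS\Big)^{k-1}=\frac C{S_k}$$
when all factors come from subcells. It has variance at most $C/(S_kh)$ when one factor is the kernel, which also adds a bias of at most $Ch^s$.

Let $\zeta$ be the largest entrywise error of $\hat\Gamma$ and the $\hat T(u)$, and let $\zeta'=|\hat\mu-\mu|$. Then
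$$E\zeta^2\le\frac C{S_{2q+1}},\qquad E\zeta'^2\le C\Big(h^{2s}+\frac1{S_{q+1}h}\Big)\le CS_{q+1}^{-2s/(2s+1)}.$$
For the upper bounds it suffices to prove $\mathcal L\le C(\zeta+\zeta')$ when $\zeta+\zeta'$ is below a small constant. For larger errors this inequality follows from $\mathcal L\le1$.

**Conditioning.** The matrix $\Psi$ with columns $\psi_a$ has a bounded left inverse. In case (a), given coefficients $b_a$, let $v$ equal $b_a/r_a$ on $G_a$. Then $\Psi b=(\langle\mathbf 1,v\rangle,X^*v/\kappa)$. Since $X^*\mathbf 1=0$, B.2 gives $|\Psi b|\ge\|v\|/L\ge|b|/L$. In particular, $|x_a-x_{a'}|\ge1/L$.

In case (b), the interpolation polynomials
$$x\mapsto\prod_{a'\ne a}\frac{(x-x_{a'})^\top(x_a-x_{a'})}{|x_a-x_{a'}|^2}$$
have degree at most $B-1$ and bounded coefficients. These coefficients form a left inverse of $\Psi$.

In both cases $\Gamma$ has rank $B_0$, and its nonzero eigenvalues lie in a fixed interval $[c_1,C]$. Use the threshold $c_1/2$ in step 1 of the estimator. Weyl's inequality gives $\hat B_0=B_0$. Lipschitz functions act on symmetric matrices as Lipschitz maps in Frobenius norm, so $\hat\Gamma^{\pm1/2}$ is within $C\zeta$ of $\Gamma^{\pm1/2}$. Inverses are taken on the range.

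**Diagonalization.** Put $\omega_a=\sqrt{r_a}\,\Gamma^{-1/2}\psi_a$. These $B_0$ vectors are orthonormal, because $\sum_a\omega_a\omega_a^\top$ is a projection of rank $B_0$. Moreover,
$$\Gamma^{-1/2}T(u)\Gamma^{-1/2}=\sum_a(1+L\sqrt p+u^\top x_a)\,\omega_a\omega_a^\top.$$
The nonzero eigenvalues are at least $1$. Since the $x_a$ are separated, a uniform random $u$ separates these eigenvalues by a constant with positive probability. Some point of a fine enough fixed net then does so too, and by Weyl's inequality so does the selected point.

The Davis–Kahan theorem gives $|\hat\omega_a-\omega_a|\le C\zeta$ up to signs and relabeling. The formulas in step 3 do not depend on the signs, and
$$(\Gamma^{1/2}\omega_a)_1=\sqrt{r_a},\qquad\omega_a^\top\Gamma^{-1/2}\mu=\sqrt{r_a}\,f_a(t_0)/\kappa.$$
Therefore $|\hat r_a-r_a|\le C\zeta$ and $|\hat f_a-f_a(t_0)|\le C\kappa(\zeta+\zeta')$.

**Scores.** The true vector $\theta_a=\frac12\log\pi_a(t_0)$ is feasible in step 4. Since $A$ and $\hat A$ are bounded by $L\kappa$, optimality implies
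$$\max_a\Big|\sum_{a'}r_{a'}\{\hat A_{aa'}-A_{aa'}(t_0)\}\Big|\le C\kappa(\zeta+\zeta').$$
Choose the $a$ that maximizes $\hat\theta_a-\theta_a$. Then every term of the sum is nonnegative. On the feasible range, the derivative of $\tanh$ is at least $1/L$. So the term whose $a'$ minimizes $\hat\theta_{a'}-\theta_{a'}$ is at least $L^{-2}$ times the oscillation of $\hat\theta-\theta$. This oscillation bounds every $|\hat A_{aa'}-A_{aa'}(t_0)|$, which completes both upper bounds.

**Lower bound.** Take independent Bernoulli$(r)$ types and $A_{ii'}=\kappa g(t)(z_i-z_{i'})$. Compare the model $(r,g)=(1/3,1)$ with two alternatives.

In the first, $r'=1/3$ and $g'=1+ch^s\chi((t-t_0)/h)$. Here $\chi$ is a smooth bump on $[-1,1]$ with $\chi(0)=1$, and $h=\frac12\min\{1,S_2^{-1/(2s+1)}\}$. Lemma 2(a) bounds the divergence by $Cc^2$.

In the second, $r'=1/3+\delta$ with $\delta=c(1+S_3)^{-1/2}$, and $g'$ is the positive constant with $g'^2r'(1-r')=2/9$. The moment in Lemma 2(b) equals $\kappa^2g^2r(1-r)$, so it is unchanged. Also $|g'-1|\asymp\delta$. The divergence is at most $C(1+S_3)\delta^2=Cc^2$.

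For small $c$, each pair is within total variation $1/4$. For large $n$ and $L$, each random model satisfies B.1 and B.2 with probability at least $7/8$. Whenever $\mathcal L<1$, the statistic $\max_{a,a'}|\hat A_{aa'}|/\kappa$ is within $\mathcal L$ of $g(t_0)$. By Le Cam's two-point argument, some model in the class has $\mathcal L\ge|g'(t_0)-1|/2$ with probability at least $1/4$. The two alternatives give the two terms of the rate. ∎

### A.5 Proof of Proposition 1

Take the trajectories as types. For part 1, Lemma 2(a) with $A'=0$ gives a divergence of at most $CS^2/n$. For part 2, Lemma 2(b) with $A'=-A$ and $\nu'=\nu$ gives at most $C(S^3+1)/n^2$.

For part 3, reveal all the other types. The given item takes part in $O(m/n)$ comparisons on average. Changing its type costs $O(\kappa^2)$ in divergence for each of them, and so $O(S/n)$ in total. Pinsker's inequality completes all three parts. ∎

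### A.6 Proof of Lemma 1

Let $\mathcal E=\hat{\mathbf X}-\mathbf X$, with columns $\mathcal E_l$. Within a column the variables $\xi_{i\nu}$ are independent. We also have $nN\lambda\asymp m$ and $\lambda\asymp\min(1,m/n)$.

We first bound the noise inside $W$. This space has dimension at most $2p$. A unit vector $u\in W$ satisfies $\max_i|u_i|\le C/\kappa$, because the entries of $\mathbf X$ lie in $[-1,1]$. So $\langle u,\mathcal E_l\rangle$ is a sum of independent centered terms bounded by $C/(m\kappa)$, with total variance at most $1/(nN\lambda)\le C/m$. Bernstein's inequality gives
$$P\Big(|\langle u,\mathcal E_l\rangle|>\frac\kappa{8pL}\Big)\le2e^{-cS}.$$
Apply this to an orthonormal basis of $W$ and to all columns. With probability at least $1-Ce^{-cS}$,
$$|\langle v,\mathcal E\beta\rangle|\le\frac\kappa{4L}\|v\|\,|\beta|\qquad(v\in W,\ \beta\in\mathbb R^{2p}).\tag{7}$$

Next we bound the total noise. For one column put $Y_i=N^{-1}\{\sum_\nu(\xi_{i\nu}-E\xi_{i\nu})\}^2$. If $N=1$, then $Y_i\le4$ and $EY_i\le\lambda$. If $N\ge2$, then $\lambda\asymp1$, and Hoeffding's inequality gives $P(Y_i>x)\le2e^{-x/2}$. In both cases $Ee^{Y_i/4}\le e^{C\lambda}$. By Markov's inequality, $\sum_iY_i\le C(n\lambda+S)$ with probability at least $1-e^{-S}$. On that event,
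$$\|\mathcal E_l\|^2=\frac{\sum_iY_i}{nN\lambda^2}\le C\Big(\frac nm+\frac{\kappa^2}\lambda\Big)\le C\Big(\frac nm+\kappa^2\Big)=\frac{C\kappa^2}{\rho^2}.\tag{8}$$

Now let $v=\mathbf X\beta\in W$ be nonzero, with $|\beta|\le2L\|v\|/\kappa$. The vector $\hat v=v+\mathcal E\beta$ lies in the range of $\hat{\mathbf X}$. By (7), $\langle v,\hat v\rangle\ge\|v\|^2/2$. By (8), $\|\hat v\|\le C\|v\|/\rho$. Hence $|\Pi v|\ge\langle v,\hat v\rangle/\|\hat v\|\ge c_0\rho\|v\|$. ∎

### A.7 Proof of Lemma 2

Discard the self-comparisons, and regard the other comparisons as the edges of a multigraph on the items.

**Reduction to a sparse graph.** Put $\gamma=\min(1,2K\kappa)$, and condition on the pairs and times. Write each outcome as $y_e=\xi_e\sigma_e$. Given the types, the $\xi_e$ are independent signs with means $A/\gamma$ or $A'/\gamma$, which are bounded away from $\pm1$. The $\sigma_e$ are independent signs with mean $\gamma$.

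The divergence between signs with means $a$ and $b$ is
$$\mathsf d(a,b)=\int_b^a\frac{a-x}{1-x^2}\,dx.$$
Substituting $x\mapsto\gamma x$ shows that $\mathsf d(\gamma a,\gamma b)\le\gamma^2\mathsf d(a,b)$.

Let $O$ collect all observations except $y_e$. Let $a(O)$ and $b(O)$ be the conditional means of $\xi_e$ under the two laws. By the chain rule,
$$\mathrm{KL}(O,y_e)=\mathrm{KL}(O)+E\,\mathsf d(\gamma a(O),\gamma b(O))\le\mathrm{KL}(O)+\gamma^2E\,\mathsf d(a(O),b(O)).$$
The right side is the divergence obtained when $y_e$ is replaced by $\xi_e$ with probability $\gamma^2$ and is erased otherwise.

Make this replacement one edge at a time. It then suffices to bound the divergence for a Poisson multigraph of rate $m\gamma^2\le CS$ with outcomes $\xi_e$. In this graph, an edge at time $t$ whose endpoint types are revealed contributes at most $C\kappa^{-2}\max_{z,z'}|A-A'|^2(z,z',t)$.

**(a)** Condition on the graph, and reveal the types on all edges that meet another edge. Consider an isolated edge. Swapping its two endpoints preserves the conditional law of the types and reverses the mean of that edge alone. The outcomes on isolated edges are therefore fair coins, independent of each other and of all other observations, under both laws.

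By the Mecke formula, an edge at any given time meets another edge with probability at most $C\min(1,S/n)$. The divergence is thus at most $CS\min(1,S/n)D^2\le CS_2D^2$.

**(b)** Given the graph, its components are independent. The outcome on a single edge is a fair coin. On a path with two edges, both outcomes have mean zero, and their correlation is the same under both laws by hypothesis. These components contribute nothing.

Every other component contains a double edge or at least three edges. An edge at any given time lies in such a component with probability at most
$$C\min\{1,\ S/n^2+S^2/n^2\}.$$
Reveal the types in these components. They have at most twice as many vertices as edges, and each vertex contributes $\mathrm{KL}(\nu\|\nu')$. The divergence is therefore at most
$$CS\min\{1,\ S/n^2+S^2/n^2\}\,\{D^2+\mathrm{KL}(\nu\|\nu')\}.$$
The factor before the last braces is at most $CS_3$ if $S\ge1$, and at most $Cn^{-2}$ if $S<1$. ∎

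## Appendix B. Additional discussions

### B.1 Role of Assumption A.2

Without A.2, the exponent $1/2$ is not attainable. Take three equally likely types on $[0,10]$, whose advantages over the population are
$$\kappa\Big\{(1,1,-2)+\frac{(t-5)_+}{20}(1,-1,0)\Big\}.$$
Two of the types split at time $5$. Rotate this curve by $30^\circ$ in the plane of mean-zero vectors. The rotated curve has three distinct coordinates at all times, so it has no group change.

For small $\kappa$, both curves arise from BT scores with margins of order $\kappa$, by the inverse function theorem. Rotation preserves the moment in Lemma 2(b). The two models are therefore indistinguishable when $S=o(n^{2/3})$. The second violates A.2, because a new direction appears inside its only phase.

### B.2 Role of Assumption B.2

The exponent $2/3$, which holds for any fixed number of groups, is a benefit of time variation. For constant scores, no exponent below $1$ works for all $B$.

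To see this, fix $k$ and $B$ distinct constant scores, and draw the types independently from a law $\nu$. Suppose that $m=o(n^{k/(k+1)})$. The expected number of connected subgraphs with $k+1$ edges is $O(m^{k+1}/n^k)=o(1)$, and the expected number of cycles is also $o(1)$. With probability tending to one, every component is therefore a tree with at most $k$ edges.

The outcome laws on these trees are described by a number $N_k$ of polynomials in $\nu$, and $N_k$ does not depend on $B$. If $B-1>N_k$, invariance of domain gives two different positive laws $\nu$ at which all these polynomials agree. The group proportions then cannot be estimated consistently.
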